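# Growth of Gramians and their existence under damping for linear systems driven by fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with finite-dimensional linear Young equations with constant coefficients and multiplicative fractional noise of Hurst parameter $H\in(1/2,1)$. For Brownian noise, infinite-horizon Gramians exist once a large multiple of the identity is subtracted from the drift. We determine exactly when such damping works for $H>1/2$. To arbitrary coefficient matrices we assign an index $\rho\in[0,1]$, defined by a deterministic matrix problem. If $\rho=0$, all moments of the fundamental solution grow at most exponentially. If $\rho>0$, their logarithms have exact order $t^{1+(2H-1)\rho/(2-\rho)}$. The same alternative holds for the reachability Gramian after restriction to the reachable subspace, and dually for the observability Gramian. The criterion can depend on $H$. For every rational $H_0\in(1/2,1)$, we construct a system for which damping works if $H=1/2$ or $H\ge H_0$, but not if $1/2<H<H_0$.

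## 1 Introduction

Model order reduction by balancing starts from two Gramians, which measure how strongly a state direction is excited and observed. Classically, they are integrals over an infinite time horizon, see [17] for deterministic and [3] for Itô systems. Gramians of an auxiliary Itô equation also yield exact reductions of rough differential equations [18]. Jamshidi and Redmann [15] introduced Gramians $P_T$ and $Q_T$ for
$$dx(t)=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^qN_ix(t)\circ dW_i(t),\qquad y(t)=Cx(t),\tag{1}$$
where the $W_i$ are independent fractional Brownian motions (fBms) with Hurst parameter $H\ge1/2$. They also define balancing with respect to the limits as $T\to\infty$, provided that these exist.

For $H=1/2$, existence can always be enforced. Second moments then solve a linear differential equation, so it suffices to replace $A$ by $A-\mu I$ with $\mu$ large. We call this *damping*. It amounts to discounting the integrands of the Gramians by $e^{-2\mu t}$. For $H>1/2$, the fundamental solution of a real scalar equation has second moment $\exp(2At+2N_1^2t^{2H})$, so that no damping helps if $N_1\neq0$. On the other hand, damping clearly works for skew-symmetric $N_i$. We therefore ask for which coefficients it works, and how fast the Gramians grow otherwise.

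We answer both questions for all $H\in(1/2,1)$, all dimensions and any number of drivers, without structural assumptions on the matrices. Long memory allows the driver to keep a large slope $v$ at a cost that is sublinear in time. We introduce a deterministic rate $\Lambda(v)$ for the system with drift $A+\sum_iv_iN_i$. Its supremum over $|v|\le R$ has order $R^\rho$ for some $\rho\in[0,1]$. With $\rho$ computed on the reachable subspace, damping produces a limit of $P_T$ if and only if $\rho=0$. Otherwise,
$$\log\operatorname{tr}P_T\asymp T^{\theta(\rho)},\qquad \theta(\rho):=1+\frac{(2H-1)\rho}{2-\rho}.\tag{2}$$
For the discretized heat and wave equations in [15] with nonzero noise, the exponents are $2H$ and $(2H+2)/3$. In general, the real parts of the eigenvalues of $A+\sum_iv_iN_i$ do not determine $\rho$, since the noise can resonate with the oscillations caused by the slope. This effect creates critical Hurst parameters at every rational number in $(1/2,1)$. We determine neither the constants in (2) nor the smallest sufficient damping.

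For general matrices, pathwise estimates give finite moments at fixed times [14] and finite almost sure Lyapunov exponents [8]. Sharp moment growth is known for particular partial differential equations. The closest work is by Balan and Conus [1], who found the exponents $2H$ and $(2H+2)/3$ for Skorohod heat and wave equations with spatially smooth noise. Exact asymptotics for Anderson models are given in [2, 7]. These results exploit the specific structure of the equation, and we know of no corresponding classification for matrix systems. Our upper bound uses Borell's inequality in the way introduced by Cass, Litterer and Lyons [6]. Our lower bound uses the unitary representation method for random products [12, 13]. It also uses linear Cameron–Martin shifts, which appear in tail estimates for bounded vector fields in [4].

Section 2 collects the tools. In Section 3, we define the index and construct suitable state space transformations. Section 4 contains the moment bounds, which are transferred to the Gramians in Section 5. Section 6 is devoted to examples.

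## 2 Fractional Brownian motion and auxiliary results

Let $H\in(1/2,1)$ and $\sigma=H-1/2$, and let $W=(W_1,\dots,W_q)$ consist of independent two-sided fBms. We write $\imath$ for the imaginary unit, $\langle a\rangle=1+|a|$ and $\operatorname{cond}S=\|S\|\|S^{-1}\|$, where $\|\cdot\|$ is the spectral norm. Constants in $\lesssim$ and $\asymp$ may depend on $H$, the system and other fixed parameters. For a path $w$ and an interval $J$ with left endpoint $s_0$, we set
$$w^J(s)=|J|^{-H}\big(w(s_0+|J|s)-w(s_0)\big),\qquad s\in[0,1].$$
Then $W^J$ is an fBm.

The Cameron–Martin space $\mathcal H$ consists of the paths $h$ with $h(0)=0$ whose derivative lies in the homogeneous $L^2$-Sobolev space of order $\sigma$. Thus,
$$\|h\|_{\mathcal H}^2=c_H\iint_{\mathbb R^2}\frac{|\dot h(s)-\dot h(t)|^2}{|s-t|^{2H}}\,ds\,dt,\qquad \|\dot h\|_{L^{1/(1-H)}}\lesssim\|h\|_{\mathcal H}\lesssim\|\dot h\|_{L^2}^{1-\sigma}\|\ddot h\|_{L^2}^{\sigma}.\tag{3}$$
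If $\dot h=v1_J$, then $\|h\|_{\mathcal H}\lesssim|v||J|^{1-H}$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
$$\mathbb P(W\in E)\ge\mathbb P(W+h\in E)^2\exp(-\|h\|_{\mathcal H}^2).\tag{4}$$
If $\mathbb P(W\in E)\ge1/2$, Borell's inequality [5] states that $\Delta=\inf\{\|g\|_{\mathcal H}:W-g\in E\}$ satisfies $\mathbb P(\Delta>x)\le e^{-x^2/2}$. In particular, $\mathbb Ee^{\Delta^2/4}\le2$.

We need rough paths to obtain estimates that are uniform in certain frequencies. Fix
$$\alpha\in(\max\{1/3,\sigma\},1/2),\qquad\beta=1/(1-\sigma)<2,$$
so that $\alpha+1/\beta>1$. Let $\|\cdot\|_\alpha$ be the homogeneous Hölder rough path norm. We use the following facts [11, Sections 9.4 and 10.7].

- Translating a geometric rough path of finite $1/\alpha$-variation by a path of finite $\beta$-variation, or adjoining such a path, maps bounded sets to bounded sets.
- In Hölder norms whose exponents add up to more than one, these operations are continuous and bounded on bounded sets.
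- Solutions of linear rough equations are bounded on bounded sets of drivers and coefficients, and depend continuously on both.

The joint spectral radius of a compact set $\mathcal S$ of matrices is the infimum of $\max_{G\in\mathcal S}\|G\|'$ over all operator norms $\|\cdot\|'$ [19]. It is continuous in the Hausdorff metric, see [21].

Finally, *definable* means first-order definable in the ordered real field with all power functions $x\mapsto x^r$, $r\in\mathbb R$. By Miller [16], this structure is o-minimal. Moreover, a definable function of $R$ is either eventually zero or asymptotic to $cR^r$ with $c\ne0$ as $R\to\infty$. Such functions are eventually continuous, and definable families of nonempty sets have definable selections [9].

## 3 Setting and the growth index

We allow complex coefficients in (1), with $A,N_i\in\mathbb C^{n\times n}$. The fundamental solution is given by the Young equation
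$$\Phi(t,s)=I+\int_s^tA\Phi(r,s)\,dr+\sum_{i=1}^q\int_s^tN_i\Phi(r,s)\circ dW_i(r).$$
We set $\Phi(t)=\Phi(t,0)$ and recall that $\Phi(t,s)$ has the law of $\Phi(t-s)$ [15, Lemma 4.2]. The Gramians are
$$P_T=\mathbb E\int_0^T\Phi(t)BB^*\Phi(t)^*dt,\qquad Q_T=\mathbb E\int_0^T\Phi(t)^*C^*C\Phi(t)\,dt.$$
A matrix $X_0$ of initial states, as in [15], can be appended to $B$.

### 3.1 The index

**Definition 3.1.** For $v\in\mathbb R^q$, let $A(v)=A+\sum_iv_iN_i$. Let $\Lambda(v)$ be the infimum of all $\lambda\ge1$ for which there are $S\in GL_n(\mathbb C)$ and $\omega\in\mathbb R^n$ such that, for all $i,j,k$,
$$\big|(SA(v)S^{-1})_{jk}-\imath\omega_j\delta_{jk}\big|\le\lambda,\qquad\big|(SN_iS^{-1})_{jk}\big|^2\le\lambda\,(\lambda+|\omega_j-\omega_k|)^{2H-1}.\tag{5}$$
The *growth index* of $(A,N_1,\dots,N_q)$ is the number $\rho\in[0,1]$ with
$$\Lambda^*(R):=\sup_{|v|\le R}\Lambda(v)\asymp R^\rho\qquad(R\to\infty).$$

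This number exists because $\Lambda^*$ is definable and $1\le\Lambda(v)\lesssim\langle v\rangle$. The second condition in (5) reflects the spectral density $|\omega|^{1-2H}$ of the noise, which couples modes with distant frequencies only weakly.

Every eigenvalue $z$ of $A(v)$ satisfies
$$|\operatorname{Re}z|\le n\Lambda(v).\tag{6}$$
Moreover, by Gershgorin's theorem, each $\imath\omega_j$ in (5) is within $O(\lambda)$ of an eigenvalue of $A(v)$.

Rescaling time by $\tau$ leads to the tuple $\mathsf T(v,\tau)=(\tau A(v),\tau^HN_1,\dots,\tau^HN_q)$. We say that a tuple $\mathsf T=(\mathsf A,\mathsf N)=(\mathsf A,\mathsf N_1,\dots,\mathsf N_q)$ is in *$c$-normal form* if
$$\mathsf A=\imath K+D,\qquad|D_{jk}|\le c,\qquad|(\mathsf N_i)_{jk}|\le c\langle\kappa_j-\kappa_k\rangle^\sigma$$
for a real matrix $K=\operatorname{diag}(\kappa_1,\dots,\kappa_n)$. Condition (5) says that $\mathsf T(v,1/\lambda)$ is similar to a $1$-normal form. If $\mathsf T(v,\tau)$ is similar to a $c$-normal form, then inserting into (5) gives
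$$\Lambda(v)\le\max\{1,\,c/\tau,\,c^2/\tau\}.\tag{7}$$

### 3.2 State space transformations

The matrix $S$ in (5) depends on $v$, and we have to control the cost of changing it. To this end, we describe normal forms without reference to $K$. Put $\Gamma_i(s)=\int_0^se^{-r\mathsf A}\mathsf N_ie^{r\mathsf A}dr$. Let $\mathcal S(\mathsf T)$ be the closure of
$$\{e^{s\mathsf A}:|s|\le1\}\cup\{s^{\sigma-1}\Gamma_i(s):0<s\le1,\ 1\le i\le q\},$$
and let $|\mathsf T|$ be the largest norm of its elements.

**Lemma 3.2.** *Fix $c\ge1$. The following statements hold with constants depending only on $c,n,q,H$.*

*(i) Let $|\mathsf T|\le c$, $\|D\|\le c$, $|z|\le c$ and $0<a\le c$. Then $|(a(\mathsf A+D+\sum_iz_i\mathsf N_i),a^H\mathsf N)|\lesssim1$.*

*(ii) If $\mathsf T$ is in $c$-normal form, then $|\mathsf T|\lesssim1$.*

*(iii) If $|\mathsf T|\le c$, then $S\mathsf TS^{-1}$ is in $O(1)$-normal form for some $S$ with $\operatorname{cond}S\lesssim1$.*

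*Proof.* Since $\Gamma_i(t)-\Gamma_i(s)=e^{-s\mathsf A}\Gamma_i(t-s)e^{s\mathsf A}$, the paths $\Gamma_i$ are bounded in $C^{1-\sigma}[-c,c]$. Let $\mathsf A'=\mathsf A+D+\sum_iz_i\mathsf N_i$. Then $Y(s)=e^{-s\mathsf A}e^{s\mathsf A'}$ solves
$$dY=\Big(e^{-s\mathsf A}De^{s\mathsf A}ds+\sum_iz_i\,d\Gamma_i\Big)Y.$$
As $1-\sigma>1/2$, Young's estimates bound $Y$, $Y^{-1}$ and $\int Y^{-1}(d\Gamma_i)Y$ in $C^{1-\sigma}$. The last path is the function $\Gamma_i$ of the tuple $(\mathsf A',\mathsf N)$. Scaling by $a$ replaces $\Gamma_i(s)$ by $a^{H-1}\Gamma_i(as)=O(a^{1/2}s^{1-\sigma})$. This proves (i).

For real $b$, we have $\sup_{0<s\le1}s^{\sigma-1}|\int_0^se^{\imath br}dr|\asymp\langle b\rangle^{-\sigma}$. Hence,
$$|(\imath K,\mathsf N)|\asymp1+\max_{i,j,k}\langle\kappa_j-\kappa_k\rangle^{-\sigma}|(\mathsf N_i)_{jk}|.\tag{8}$$
Together with (i), this gives (ii).

For (iii), consider the equivalent Euclidean norm $|x|_0^2=\int_0^1|e^{s\mathsf A}x|^2ds$. Since $2\operatorname{Re}\langle\mathsf Ax,x\rangle_0=|e^{\mathsf A}x|^2-|x|^2$, the Hermitian part $D$ of $\mathsf A$ is bounded. Choose an orthonormal basis that diagonalizes the skew-Hermitian part. Now remove $D$ by (i) and apply (8). $\square$

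Choose $c_0\in(0,1]$ such that $\tau_v:=c_0\langle v\rangle^{-\rho}$ satisfies $\tau_v\Lambda(v)<1$ for all $v$. Set $\gamma=\rho(1-H)$ and note that $\theta:=\theta(\rho)=2(1-\gamma)/(2-\rho)$. Given a constant $c_1$, we call $S$ *adapted to $v$* if $|S\mathsf T(v,\tau_v)S^{-1}|\le c_1$.

**Lemma 3.3.** *One can choose $c_1$ such that $I$ is adapted to $0$ and the following holds. If $S$ is adapted to $v$ and $v'\in\mathbb R^q$, then there is $S'$ adapted to $v'$ with*
$$\log\operatorname{cond}(S'S^{-1})\lesssim1+\langle v\rangle^{-\gamma}|v'-v|.$$

*Proof.* By Lemma 3.2 (ii), the joint spectral radii of all sets $\mathcal S(\mathsf T(v,\tau_v))$ are bounded by some $c_*$. For fixed $c$, consider all compact sets of matrices of norm at most $c$ with joint spectral radius at most $c_*$. They form a compact family. By John's ellipsoid theorem, each of them can be conjugated into the open ball of radius $2nc_*$. This is an open condition, so finitely many conjugating matrices serve the whole family. We take $c_1=\max\{2nc_*,|\mathsf T(0,\tau_0)|\}$.

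First suppose that $|v'-v|\le\langle v\rangle^\gamma/2$. Lemma 3.2 (i), with $a=\tau_{v'}/\tau_v$ and $z=\tau_v^{1-H}(v'-v)$, bounds $|S\mathsf T(v',\tau_{v'})S^{-1}|$ by a fixed constant. The previous paragraph then provides $S'$ with $\operatorname{cond}(S'S^{-1})\lesssim1$.

In general, we iterate along the segment from $v$ to $v'$. This takes $O(1+\int\langle x\rangle^{-\gamma}|dx|)$ steps. The integral is $O(\langle v\rangle^{-\gamma}|v'-v|)$. Indeed, this is clear if $|v'-v|\le\langle v\rangle/2$, and otherwise it follows from the bound $O(|v'-v|^{1-\gamma})$. $\square$

## 4 Fundamental solutions and their moments

### 4.1 Estimates that are uniform in the frequencies

Consider a tuple in normal form and a path $w$ that is Hölder continuous of some order above $1/2$. Let $\Psi(\cdot;w)$ solve
$$d\Psi=\mathsf A\Psi\,ds+\sum_i\mathsf N_i\Psi\,dw_i,\qquad\Psi(0)=I.$$
The differences $a=\kappa_j-\kappa_k$ are called *frequencies*. For a matrix $G$, let $G_a$ retain only the entries with $\kappa_j-\kappa_k=a$, so that $[K,G_a]=aG_a$. Then $Z(s)=e^{-\imath Ks}\Psi(s;w)$ satisfies
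$$dZ=\sum_ae^{-\imath as}D_aZ\,ds+\sum_{i,a}\langle a\rangle^{-\sigma}(\mathsf N_i)_aZ\,dX^{a,i},\qquad X^{a,i}_t=\langle a\rangle^\sigma\int_0^te^{-\imath as}dw_i(s).\tag{9}$$
Let $X^K(w)$ be the path on $[0,1]$ with components $X^{\kappa_j-\kappa_k,i}$, and let $\mathbf X^K(w)$ be its lift by Young integration. We also set
$$[h]^2=\int_0^1|\dot h|^2ds+\iint_{[0,1]^2}\frac{|\dot h(s)-\dot h(t)|^2}{|s-t|^{2H}}\,ds\,dt.$$

**Lemma 4.1.** *The following estimates are uniform in $K$.*

*(i) For each fixed $p>0$, we have $\mathbb E\|\mathbf X^K(W)\|_\alpha^p\lesssim1$.*

*(ii) We have $\|X^K(h)\|_{\beta\text{-var}}\lesssim[h]$.*

*(iii) For fixed $c$ and all tuples in $c$-normal form,*
$$\log\sup_{s\le1}\|\Psi(s;w+h)\|\lesssim1+\|\mathbf X^K(w)\|_\alpha^{1/\alpha}+[h]^\beta.$$

*Proof.* (i) For a Hilbert space valued function $g$, put $\|g\|_*^2=\int\|\hat g(\eta)\|^2|\eta|^{-2\sigma}d\eta$. For scalar $g$, this is a constant multiple of $\mathbb E|\int g\,dW_i|^2$. Splitting the integral at $|\eta|=\langle b\rangle/2$ gives
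$$\langle b\rangle^{2\sigma}\|e^{-\imath b\,\cdot}g\|_*^2\lesssim\|g\|_{L^2}^2+\sup_\eta\langle\eta\rangle\|\hat g(\eta)\|^2.\tag{10}$$
Let $\ell=t-s\le1$. The choice $g=1_{[s,t]}$ yields $\mathbb E|X^{b,i}_t-X^{b,i}_s|^2\lesssim\ell$.

Next, take the $L^2(\mathbb P)$-valued function $g(r)=1_{[s,t]}(r)(X^{a,i}_r-X^{a,i}_s)$. We have $\|g\|_{L^2}\lesssim\ell$ and $\|\hat g\|\lesssim\ell^{3/2}$. For $|\eta|>\pi/\ell$, we also have
$$\|\hat g(\eta)\|\le\tfrac12\int\|g(r+\pi/\eta)-g(r)\|\,dr\lesssim\ell|\eta|^{-1/2}.$$
Thus, (10) is $O(\ell^2)$. By Wick's formula, the variance of $\int_s^tg\,dX^{b,j}$ is at most a constant times the left-hand side of (10). Its mean is
$$\delta_{ij}H(2H-1)\langle a\rangle^\sigma\langle b\rangle^\sigma\int_s^te^{-\imath(a+b)r}\int_0^{r-s}e^{\imath ax}x^{2\sigma-1}dx\,dr.$$
The inner integral is $O(\langle a\rangle^{-2\sigma})$, so the mean is $O(\ell)$ if $|a|\ge|b|$. The case $|a|<|b|$ follows by integration by parts. Hence, all iterated integrals are $O(\ell)$ in $L^2(\mathbb P)$. Since $\overline{X^{a,i}}=X^{-a,i}$, this covers real and imaginary parts. Equivalence of moments for Gaussian polynomials and Kolmogorov's criterion for rough paths [10, Theorem 3.1] give (i).

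(ii) The claim is clear for components with $|a|\le2\pi$. Otherwise, divide $[0,1]$ into cells of length $\delta=2\pi/|a|$, the last one possibly shorter. Let $g=\dot h_i$ and let $\bar g$ be its cellwise mean. Then $\|g-\bar g\|_{L^2}\le\delta^\sigma[h]$, so the contribution of $g-\bar g$ has total variation $O([h])$.

The contribution of $\bar g$ vanishes at the left endpoint of each cell $J$. Its total variation on $J$ is at most $\langle a\rangle^\sigma\delta^{1-1/\beta}\|g\|_{L^\beta(J)}\lesssim\|g\|_{L^\beta(J)}$. Therefore, its $\beta$-variation is $O(\|g\|_{L^\beta})=O([h])$.

(iii) Partition $[0,1]$ into intervals on which the $1/\alpha$-variation of $\mathbf X^K(w)$ and the $\beta$-variation of $X^K(h)$ are at most one. By superadditivity and (ii), $O(1+\|\mathbf X^K(w)\|_\alpha^{1/\alpha}+[h]^\beta)$ intervals suffice. On each of them, the propagator of (9) for the driver $w+h$ is bounded by a constant. It remains to multiply these bounds. $\square$

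### 4.2 The upper bound

**Proposition 4.2.** *For every $p>0$, we have $\log\mathbb E\sup_{s\le t}\|\Phi(s)\|^p\lesssim t^\theta$ for $t\ge1$.*

*Proof.* For an interval $J$, let $v_J$ be the increment of $W$ over $J$ divided by $|J|$. Starting from $[0,t]$, we bisect $J$ whenever $|J|>\tau_{v_J}$. By Hölder continuity, this almost surely produces a finite binary tree.

Fix a deterministic tree $\mathcal T$ with $M$ leaves. Let $h$ be the conditional expectation of $W$ given its values at the endpoints of the leaves. Then $h$ interpolates these values, and $\|h\|_{\mathcal H}^2$ has the $\chi^2$-distribution with $qM$ degrees of freedom. The event $E_{\mathcal T}$ that the bisection produces $\mathcal T$ depends only on $h$. Let $h'$ be a copy of $h$ that is independent of $W$. Then $W'=W-h+h'$ is an fBm independent of $h$. We condition on a value of $h$ for which $E_{\mathcal T}$ occurs.

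*Step 1: the number of leaves.* There are $O(t)$ nodes with $|J|\ge c_0/2$. A shorter node can only be bisected if $\rho>0$ and $|v_J|\gtrsim|J|^{-1/\rho}$. With $r=1/(1-H)$, this implies $\int_J|\dot h|^r\gtrsim|J|^{1-r/\rho}$. By (3), the number of such nodes of length $\ell$ is at most a constant times
$$\min\{t/\ell,\ \|h\|_{\mathcal H}^r\,\ell^{r/\rho-1}\}.$$
Summing over $\ell=2^{-k}t$ gives $M\lesssim t+t^{1-\gamma}\|h\|_{\mathcal H}^\rho$. Hence, for every $\varepsilon>0$,
$$M\le c_\varepsilon t^\theta+\varepsilon\|h\|_{\mathcal H}^2.\tag{11}$$

*Step 2: the changes of coordinates.* Descending the tree, we use Lemma 3.3 to choose $S_J$ adapted to $v_J$. At the root, $\log\operatorname{cond}S_{[0,t]}\lesssim1+|v_{[0,t]}|\lesssim1+\|h\|_{\mathcal H}$. If $J$ is bisected into $J_-$ and $J_+$, then $\langle v_J\rangle^{-\gamma}\lesssim|J|^{1-H}$. Thus,
$$\log\operatorname{cond}(S_{J_\pm}S_J^{-1})\lesssim1+z_J,\qquad z_J:=|J|^{1-H}|v_{J_+}-v_{J_-}|.$$
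Jensen's inequality gives
$$z_J^2\le4\iint_{J_-\times J_+}\frac{|\dot h(s)-\dot h(s')|^2}{|s-s'|^{2H}}\,ds\,ds'.$$
These rectangles do not overlap. So the sum of all logarithmic condition numbers is $O(M+M^{1/2}\|h\|_{\mathcal H})$.

*Step 3: the leaves.* For a node $J$ with left endpoint $s_J$, set
$$m_J=\log\sup_{s\in J}\|S_J\Phi(s,s_J)S_J^{-1}\|\ge0.$$
If $J$ is bisected, then $m_J\le\sum_\pm\big(m_{J_\pm}+\log\operatorname{cond}(S_{J_\pm}S_J^{-1})\big)$.

Let $J$ be a leaf, so that $|J|\le\tau_{v_J}$. By Lemma 3.2, a similarity of bounded condition number brings $S_J\mathsf T(v_J,|J|)S_J^{-1}$ into $O(1)$-normal form, with some diagonal matrix $K_J$. The rescaled equation on $J$ has these coefficients and the driver $\bar W^J$, where $\bar w^J(s):=w^J(s)-sw^J(1)$. Define
$$F(w)=\sum_{J\text{ leaf}}\Big(\|\mathbf X^{K_J}(w^J)\|_\alpha^{1/\alpha}+|w^J(1)|^\beta\Big).$$
The $K_J$ depend only on $h$. By Lemma 4.1 (i), there is thus a constant $c$ with $\mathbb P(F(W')\le cM\mid h)\ge1/2$. Let $\Delta$ be the Cameron–Martin distance from $W'$ to $\{F\le cM\}$.

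If $W'=w+g$, then $W=w+f$ with $f=g+h-h'$. By scaling and (3), we have $\sum_J[\bar f^J]^2\lesssim\|f\|_{\mathcal H}^2$, because the derivative of $\bar f^J$ has mean zero. Lemma 4.1 (iii) gives
$$\sum_{J\text{ leaf}}m_J\lesssim M+F(w)+\sum_{J\text{ leaf}}[\bar f^J]^\beta.$$
We optimize over $g$, use $\beta<2$ and add the cost from Step 2. For every $\varepsilon>0$, this yields
$$\log\sup_{s\le t}\|\Phi(s)\|\le c_\varepsilon M+\varepsilon\big(\Delta^2+\|h\|_{\mathcal H}^2+\|h'\|_{\mathcal H}^2\big).$$

*Step 4: summation over the trees.* Fix a small $\varepsilon$ in the last estimate and then a smaller one in (11). On $E_{\mathcal T}$, we obtain
$$p\log\sup_{s\le t}\|\Phi(s)\|\le c't^\theta-(q+3)M+\tfrac18\big(\Delta^2+\|h'\|_{\mathcal H}^2\big)+\tfrac14\|h\|_{\mathcal H}^2.$$
We have $\mathbb E[e^{\Delta^2/4}\mid h]\le2$ and $\mathbb E\exp(\|h\|_{\mathcal H}^2/4)=2^{qM/2}$. By the conditional Cauchy–Schwarz inequality, $E_{\mathcal T}$ contributes at most $2\exp(c't^\theta-3M)$ to the moment. There are at most $4^M$ trees with $M$ leaves, so the claim follows by summation. $\square$

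### 4.3 The lower bound

We now assume $\rho>0$ and follow a slope along which $\Lambda$ is nearly maximal. Set $\tau=1/(2\Lambda^*(R))$. Choose $v$, $S$ and $K$ as definable functions of $R$ such that
$$|v|\le R,\qquad\tau\Lambda(v)\ge1/4,\qquad(\mathsf A,\mathsf N):=S\mathsf T(v,\tau)S^{-1}\text{ is in 1-normal form}.\tag{12}$$
In particular, $\operatorname{cond}S$ grows at most polynomially in $R$.

The real linear forms that remain bounded along $\kappa(R)$ form a vector space. We replace $\kappa$ by its orthogonal projection onto their common kernel and move the bounded difference into $D$. The tuple remains in $O(1)$-normal form. Now every linear form in $\kappa$ either vanishes identically or diverges. Thus, any two frequencies either coincide or drift apart, and the eigenspaces of $K$ are the same for all large $R$.

We fix $R_0$ at which distinct frequencies take distinct values and put $K_0=K(R_0)$. By definability, the limits
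$$\hat D=\lim_{R\to\infty}D_0,\qquad V_{i,a}=\lim_{R\to\infty}\langle a\rangle^{-\sigma}(\mathsf N_i)_a$$
exist. Let $\mathcal V$ be the real vector space of all sums $\sum_{i,a}c_{i,a}V_{i,a}$ with $c_{i,-a}=\overline{c_{i,a}}$. The next lemma rules out that the limiting noise acts by nontrivial rotations only, which would cause no growth.

**Lemma 4.3.** *Each $V_{i,b}$ is a complex linear combination of nilpotent elements of $\mathcal V$.*

*Proof.* Let $\mathfrak s(G)$ be the largest real part of an eigenvalue of $G$. The function $z\mapsto\mathfrak s(A(v)+zN_i)$ is subharmonic, being the logarithm of the spectral radius of $e^{A(v)+zN_i}$ [20]. It is $O(R+|z|)$ on $\mathbb C$. By (6), it is at most $n\Lambda^*(2R)\lesssim1/\tau$ on $[-R,R]$.

In both half-discs over this interval, the harmonic measure of the arc seen from $z$ is $O(|z|/R)$. Therefore, $\mathfrak s(A(v)+zN_i)\lesssim1/\tau+|z|$ on $\mathbb C$. After rescaling, we have
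$$\mathfrak s(\mathsf A+z\mathsf N_i)\le c\,(1+\tau^H|z|),\qquad z\in\mathbb C.\tag{13}$$

Let $c_a=\lim(\langle a\rangle/\langle b\rangle)^\sigma$ and $V=\sum_{a:\,c_a<\infty}c_aV_{i,a}\in\mathcal V$. This matrix is block diagonal with respect to the classes of the equivalence relation $\kappa_j-\kappa_k=O(\langle b\rangle)$. Fix a class $J$, an index $j_0\in J$ and $z\in\mathbb C$. With $x_j=(\kappa_j-\kappa_{j_0})/\langle b\rangle$, we have
$$G:=\langle b\rangle^{-1}(\mathsf A-\imath\kappa_{j_0}I)+z\langle b\rangle^{-\sigma}\mathsf N_i=\imath\operatorname{diag}(x_j)+E,\qquad|E_{jk}|\lesssim\langle x_j\rangle^\sigma\langle x_k\rangle^\sigma.$$
By (13), $\mathfrak s(G)\le c+o(1)$. The $J\times J$ block of $G$ converges to $G_J+zV_J$, where $G_J$ does not depend on $z$.

For each $j\notin J$, divide row $j$ and column $j$ of $\eta I-G$ by $|x_j|^{1/2}$. As $\sigma<1/2$, the resulting determinant converges, locally uniformly in $\eta\in\mathbb C$, to a unimodular multiple of $\det(\eta I-G_J-zV_J)$. Hurwitz's theorem gives $\mathfrak s(G_J+zV_J)\le c$ for every $z\in\mathbb C$. Dividing by $|z|$ and letting $z\to\infty$ along all rays shows that $V_J$ has no nonzero eigenvalue. Thus, $V$ is nilpotent.

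The conjugates $e^{\imath sK_0}Ve^{-\imath sK_0}=\sum_{a:\,c_a<\infty}c_ae^{\imath sa(R_0)}V_{i,a}$ are nilpotent and belong to $\mathcal V$. Since $c_b=1$, their complex span contains $V_{i,b}$. $\square$

We call the limit *triangular* if there is a basis of eigenvectors of $K_0$ in which $\hat D$ is upper triangular and all $V_{i,a}$ are strictly upper triangular. If this fails, we obtain growth from independent components of the noise.

Choose nonzero $\psi_m\in C_c^\infty((0,1);\mathbb C)$ whose real span is dense in $L^2$ and for which $\sum_m\|\psi_m\|_{C^1}$ is small. For $l=(i,a,m)$, set
$$\varphi_l(s)=e_i\langle a\rangle^{-\sigma}\int_0^s\operatorname{Re}\big(e^{\imath ar}\psi_m(r)\big)dr,\qquad\zeta(\xi)=\sum_l\xi_l\varphi_l.$$
Here $\xi$ belongs to the Banach space $\Xi$ of real sequences with norm $\sum_l|\xi_l|\|\psi_m\|_{C^1}$. The law of independent standard normal $\xi_l$ has full support in $\Xi$.

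By (3) and the disjoint supports of the derivatives,
$$\Big\|\sum_{k=1}^Mx_k\varphi_l(\cdot-k+1)\Big\|_{\mathcal H}\lesssim\|\psi_m\|_{C^1}\|x\|_{\ell^2},$$
uniformly in $R$ and $M$. We may therefore assume that $(x_{k,l})\mapsto\sum_{k,l}x_{k,l}\varphi_l(\cdot-k+1)$ is a contraction from $\ell^2$ to $\mathcal H$. The covariance of the associated Gaussian series is then dominated by that of $W$. So we can realize
$$W=W'+\sum_{k=1}^M\zeta(\xi^{(k)})(\cdot-k+1),\tag{14}$$
where the Gaussian process $W'$ and the standard normal sequences $\xi^{(k)}$ are all independent.

The increment of $\int e^{\imath xr}\psi_m\,dr$ over an interval of length $\ell$ is $O(\|\psi_m\|_{C^1}\min\{\ell,\langle x\rangle^{-1}\})$. Using $\langle b\rangle\le\langle a\rangle\langle a\pm b\rangle$, we find
$$\|X^K(\zeta(\xi))\|_{C^{1-\sigma}}\lesssim\|\xi\|_\Xi,\qquad X^{b,i}(\varphi_l)\longrightarrow\frac12\int_0^{\cdot}\big(\delta_{a,b}\psi_m+\delta_{-a,b}\overline{\psi_m}\big)dr,\tag{15}$$
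where the convergence as $R\to\infty$ is uniform on $[0,1]$.

Let $\mathcal F$ be the manifold of complete flags in $\mathbb C^n$ with its unitarily invariant probability measure $\mathfrak m$. Consider the unitary representation $\pi(g)f=(dg_*\mathfrak m/d\mathfrak m)^{1/2}f\circ g^{-1}$ of $GL_n(\mathbb C)$ on $L^2(\mathfrak m)$. The Lipschitz constants of $g^{\pm1}$ on $\mathcal F$ are polynomially bounded in $\operatorname{cond}g$. Hence, for some $d_n>0$,
$$\langle\pi(g)1,1\rangle\gtrsim(\operatorname{cond}g)^{-d_n}.\tag{16}$$

**Lemma 4.4.** *Suppose that the limit is not triangular, and let $\xi$ be a standard normal sequence. For every $L>0$, there is $\delta>0$ such that*
$$\big\|\mathbb E\,\pi\big(\Psi(1;w+\zeta(\xi))\big)\big\|\le1-\delta$$
*for all large $R$ and all $w$ with $\|\mathbf X^K(w)\|_\alpha\le L$.*

*Proof.* Otherwise, the norm tends to one along a sequence of pairs $(R,w)$ with $R\to\infty$. Along a subsequence, $e^{\imath K}$ converges to some $U$. We may also assume that $\mathbf X^K(w)$ converges to a geometric rough path $\mathbf X$, in a Hölder topology with exponent slightly below $\alpha$. Let $Z$ solve
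$$dZ=\hat DZ\,ds+\sum_{i,a}V_{i,a}Z\,d\mathbf X^{a,i},\qquad Z(0)=I.$$
The integrated drift coefficient in (9) is uniformly Lipschitz and converges uniformly to $s\hat D$. By (15), interpolation and continuity of the solution map, $g(\xi):=\Psi(1;w+\zeta(\xi))$ converges for every $\xi\in\Xi$. By variation of constants, the limit is $UZ(1)Y^\xi(1)$, where
$$\dot Y^\xi=\frac12\sum_{l=(i,a,m)}\xi_l\,Z^{-1}\big(\psi_mV_{i,a}+\overline{\psi_m}V_{i,-a}\big)Z\,Y^\xi,\qquad Y^\xi(0)=I.$$

By assumption, there are unit vectors $f,f'$, depending on $R$, with $\mathbb E\|\pi(g(\xi))f-f'\|^2\to0$. So the expected total variation distance between $g(\xi)_*(|f|^2\mathfrak m)$ and $|f'|^2\mathfrak m$ tends to zero. Along a further subsequence, $|f|^2\mathfrak m$ and $|f'|^2\mathfrak m$ have weak limits $\nu$ and $\nu'$. Then $UZ(1)Y^\xi(1)$ maps $\nu$ to $\nu'$ for almost every $\xi$, and by continuity for all $\xi\in\Xi$.

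Since $Y^0=I$, every $Y^\xi(1)$ lies in the closed subgroup preserving $\nu$. Let $\mathfrak h$ be its Lie algebra. Differentiating at $\xi=0$ and using the density of the span of the $\psi_m$, we obtain
$$Z(s)^{-1}\mathcal VZ(s)\subset\mathfrak h,\qquad s\in[0,1].$$

Let $G\in\mathfrak h$ be nilpotent. Every orbit of $e^{xG}$ in $\mathcal F$ converges to a fixed point as $x\to\infty$, since its Plücker coordinates are polynomials in $x$. Hence, the invariant measure $\nu$ is supported on the flags preserved by $G$. Fix a flag $\mathfrak f\in\operatorname{supp}\nu$, and let $\mathfrak n$ be the algebra of matrices that are strictly triangular with respect to $\mathfrak f$. Lemma 4.3 now gives $Z(s)^{-1}V_{i,a}Z(s)\in\mathfrak n$ for all $i,a,s$.

Put $\tilde Z(s)=e^{-s\hat D}Z(s)$. The second order Euler expansion of the rough equation shows, uniformly in $s<s'$, that
$$\tilde Z(s)^{-1}\tilde Z(s')\in I+\mathfrak n+o(s'-s).$$
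Thus, $\tilde Z(s)\mathfrak f$ is constant and equal to $\mathfrak f$. It follows that $e^{-s\hat D}V_{i,a}e^{s\hat D}\in\mathfrak n$ for $s\in[0,1]$.

Consequently, the nonunital algebra $\mathcal A$ generated by all $\operatorname{ad}_{\hat D}^kV_{i,a}$, $k\ge0$, lies in $\mathfrak n$. It is invariant under commutators with $\hat D$ and $K_0$. The chain $\mathbb C^n\supset\mathcal A\mathbb C^n\supset\mathcal A^2\mathbb C^n\supset\cdots$ therefore ends at zero and is invariant under $\hat D$ and $K_0$. Every $V_{i,a}$ maps each of its members into the next one. Since $K_0$ is diagonalizable and commutes with $\hat D$, we can triangularize $\hat D$ on each quotient by eigenvectors of $K_0$. So the limit is triangular, which is a contradiction. $\square$

Let $\Phi_v$ denote the fundamental solution with $A(v)$ in place of $A$.

**Proposition 4.5.** *Let $\rho>0$. There is $c_2>0$ such that, for each $\varepsilon\in(0,1)$ and all sufficiently large $t$, some $v\in\mathbb R^q$ satisfies*
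$$|v|^\rho\le\varepsilon t^{\theta-1}/c_2,\qquad\mathbb P\big(\|\Phi_v(t)\|\ge\exp(c_2\varepsilon t^\theta)\big)\ge1/4.$$

*Proof.* We have
$$\log|\det\Phi_v(t)|=t\operatorname{Re}\operatorname{tr}A(v)+\sum_iW_i(t)\operatorname{Re}\operatorname{tr}N_i.$$
If $\operatorname{Re}\operatorname{tr}N_i\ne0$ for some $i$, then $\rho=1$ by (6), and one of the choices $v=\pm\varepsilon t^{\theta-1}e_i$ works. So we assume that all these real parts vanish.

Let $M=\lceil\varepsilon t^\theta\rceil$. Choose $R$ with $\tau=t/M$ and take $v$ from (12). Then $R^\rho\asymp\varepsilon t^{\theta-1}$ for large $t$, with constants independent of $\varepsilon$. Moreover, $t+\log R=o(M)$, and $M$ grows polynomially in $R$. The matrix $S\Phi_v(t)S^{-1}$ has the law of
$$g=g_M\cdots g_1,\qquad g_k=\Psi(1;W^{[k-1,k]}).$$
It suffices to show that $\|g\|\ge e^{cM}$ with probability at least $1/4$, where $c>0$ is independent of $\varepsilon$. Similarities whose condition number is polynomial in $R$ do not affect this claim.

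*Case 1: the limit is not triangular.* We use (14). By Lemma 4.1 (i) and (15), there is $L$ such that $\|\mathbf X^K((W')^{[k-1,k]})\|_\alpha\le L$ with probability at least $3/4$, for all $k$ and $R$. With probability at least $1/2$, this holds for at least half of the indices $k$. Given $W'$, the $g_k$ are independent. On the event just described, Lemma 4.4 therefore yields
$$\mathbb E\big[\langle\pi(g)1,1\rangle\mid W'\big]\le(1-\delta)^{M/2}.$$
By (16) and Markov's inequality, $\operatorname{cond}g\ge e^{c'M}$ with probability at least $1/2-o(1)$ for some $c'>0$. The claim follows from $\|g\|^n\ge|\det g|\operatorname{cond}g$ and $\log|\det g|=O(t)$.

*Case 2: the limit is triangular.* Let $G=\sum_{a\ne0}\imath D_a/a$, so that $[\imath K,G]=D_0-D$. Then
$$(I+G)^{-1}\mathsf A(I+G)=\imath K+\hat D+o(1).$$
This similarity does not change the limits $V_{i,a}$. To see this, use the norms $\|E\|_\pm=\sum_{j,k}\langle\kappa_j-\kappa_k\rangle^{\pm\sigma}|E_{jk}|$. Multiplication by $G$ from either side has norm at most $\|G\|_+$ with respect to $\|\cdot\|_-$, and $\|G\|_+\to0$.

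We pass to the triangularizing basis. By definability, all deviations from the limits are $O(R^{-n\eta})$ for some $\eta>0$. Now multiply the entry $(j,k)$ of every matrix by $R^{(j-k)\eta}$, which is a diagonal similarity. We obtain
$$\mathsf A=\imath K+\Theta+O(R^{-\eta}),\qquad|(\mathsf N_i)_{jk}|\lesssim R^{-\eta}\langle\kappa_j-\kappa_k\rangle^\sigma,$$
with a constant diagonal matrix $\Theta$. If $\Theta$ were purely imaginary, we could absorb it into $\imath K$. Then (7) would give $\tau\Lambda(v)\to0$, contradicting (12). Since $\operatorname{Re}\operatorname{tr}\Theta=0$, we conclude that $\vartheta:=\max_j\operatorname{Re}\Theta_{jj}>0$.

By Lemma 4.1 (i) and a union bound, $\|\mathbf X^K(W^{[k-1,k]})\|_\alpha\le R^{\eta/2}$ for all $k\le M$ with probability tending to one. On this event, (9) gives $g_k=e^{\imath K}(e^\Theta+o(1))$ uniformly in $k$. Write $x=(x',x'')$, where $x'$ collects the coordinates with $\operatorname{Re}\Theta_{jj}=\vartheta$. For large $R$, every $g_k$ preserves the cone $|x''|\le|x'|$ and multiplies $|x'|$ on it by at least $e^{\vartheta/2}$. Hence, $\|g\|\ge e^{\vartheta M/2}$. $\square$

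**Theorem 4.6.** *Let $H\in(1/2,1)$ and $p>0$, and let $\rho$ be the growth index of arbitrary matrices $A,N_1,\dots,N_q\in\mathbb C^{n\times n}$. If $\rho=0$, then $\mathbb E\|\Phi(t)\|^p\le ce^{ct}$ for some $c>0$ and all $t\ge0$. If $\rho>0$, then*
$$\log\mathbb E\|\Phi(t)\|^p\asymp t^{\theta(\rho)}\qquad(t\to\infty).$$

*Proof.* The upper bounds are contained in Proposition 4.2. For $\rho>0$, take $v$ from Proposition 4.5 and $\dot h=v1_{[0,t]}$. Since $2(\theta-1)/\rho+2-2H=\theta$, we have $\|h\|_{\mathcal H}^2\le c_3\varepsilon^{2/\rho}t^\theta$ with $c_3$ independent of $\varepsilon$. By (4),
$$\mathbb E\|\Phi(t)\|^p\ge\tfrac1{16}\exp\big((pc_2\varepsilon-c_3\varepsilon^{2/\rho})t^\theta\big).$$
The coefficient of $t^\theta$ is positive for small $\varepsilon$. $\square$

## 5 Growth and existence of the Gramians

Let $\mathcal R$ be the reachable subspace, that is, the smallest subspace that contains the range of $B$ and is invariant under $A,N_1,\dots,N_q$. Let $\rho_P$ be the growth index of the restrictions of these matrices to $\mathcal R$. Define $\rho_Q$ in the same way from $(A^*,N_i^*,C^*)$.

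**Theorem 5.1.** *Let $H\in(1/2,1)$ and $B\ne0$.*

*(i) If $\rho_P>0$, then $\log\operatorname{tr}P_T\asymp T^{\theta(\rho_P)}$ as $T\to\infty$.*

*(ii) There is $\mu\ge0$ such that $\lim_{T\to\infty}P_T$ exists for the system with drift $A-\mu I$ if and only if $\rho_P=0$.*

*For $C\ne0$, the same statements hold for $Q_T$ and $\rho_Q$.*

*Proof.* We may assume that $\mathcal R=\mathbb C^n$. The upper bound in (i) follows from Proposition 4.2. For the lower bound, we first show that
$$\mathcal G=\int_0^1\Phi(1,s)BB^*\Phi(1,s)^*ds$$
is almost surely positive definite. The argument is of Doob–Meyer type, compare [10, Chapter 6].

By self-similarity, the smallest singular value of $\delta^{-1}(W_i(s+k\delta)-W_i(s))_{i,k\le q}$ tends to infinity in probability as $\delta\downarrow0$. Hence, almost surely, it is unbounded for every rational $s\in[0,1)$. Suppose that $\mathcal Gx=0$ for such a path. Put $z(s)=x^*\Phi(1,s)$, so that $dz=-zA\,ds-\sum_izN_i\,dW_i$.

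The space $\mathcal N=\{b:z(s)b=0\text{ for all }s\in[0,1]\}$ contains the range of $B$. For $b\in\mathcal N$, Young's estimate gives
$$\sum_iz(s)N_ib\,\big(W_i(s+\delta)-W_i(s)\big)=O(\delta).$$
Thus, $z(s)N_ib=0$ for rational $s$, and $N_ib\in\mathcal N$ by continuity. The equation for $z$ then gives $Ab\in\mathcal N$. Hence, $\mathcal N=\mathbb C^n$ and $x=0$.

Choose $c>0$ with $\mathbb P(\lambda_{\min}(\mathcal G)\ge c)\ge7/8$. Since $\Phi(t+1,s)$ has the law of $\Phi(t+1-s)$,
$$\operatorname{tr}P_{t+1}\ge\mathbb E\operatorname{tr}\big(\Phi(t+1,1)\,\mathcal G\,\Phi(t+1,1)^*\big)\ge\mathbb E\big[\lambda_{\min}(\mathcal G)\|\Phi(t+1,1)\|^2\big].$$
We shift $W$ by $h$ with $\dot h=v1_{[1,t+1]}$, where $v$ comes from Proposition 4.5. This leaves $\mathcal G$ unchanged and gives $\Phi(t+1,1)$ the law of $\Phi_v(t)$. After the shift, $\lambda_{\min}(\mathcal G)\ge c$ and $\|\Phi(t+1,1)\|\ge\exp(c_2\varepsilon t^\theta)$ hold simultaneously with probability at least $1/8$. Now (4) yields (i) as in the proof of Theorem 4.6.

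Damping multiplies $\Phi(t)$ by $e^{-\mu t}$. So (ii) follows from (i) and Theorem 4.6.

Finally, $s\mapsto\Phi(t,t-s)^*$ is the fundamental solution for $(A^*,N_i^*)$ driven by the fBm $W(t)-W(t-s)$. Therefore, $Q_T$ is the reachability Gramian of $(A^*,N_i^*,C^*)$. $\square$

**Remark 5.2.** Condition (5) becomes weaker as $H$ increases. If damping works for some $H\in(1/2,1)$, it therefore works for every larger Hurst parameter, possibly with another $\mu$. For rational $H$ and rational coefficients, boundedness of $\Lambda$ is a first-order statement about the real field. The criterion is then decidable by quantifier elimination.

## 6 Examples

### 6.1 Stochastic heat and wave equations

If all $N_i$ are skew-Hermitian, a unitary diagonalization of $\sum_iv_iN_i$ shows that $\rho=0$. The two spectral Galerkin models in [15, Section 6], for which $q=1$, behave differently.

For the heat equation with nonzero noise intensity, $N_1$ is symmetric and definite. Its trace on $\mathcal R$ is nonzero, so $\rho_P=1$ by (6). Consequently,
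$$\log\operatorname{tr}P_T\asymp T^{2H}.$$

In position and velocity coordinates, the wave equation has the coefficients
$$A=\begin{bmatrix}0&I\\-L&-aI\end{bmatrix},\qquad N_1=\begin{bmatrix}0&0\\G&0\end{bmatrix},$$
where $G$ is positive definite. The range of $B$ contains a nonzero vector $(0,b)$. The choice $S=\operatorname{diag}(\langle v\rangle^{1/2}I,I)$, $\omega=0$ gives $\rho\le1/2$, and hence $\rho_P\le1/2$ by Theorem 4.6.

On the other hand, $N_1A=\operatorname{diag}(0,G)$ has positive trace on $\mathcal R$. On this space, $\operatorname{tr}A(v)^2=\operatorname{tr}A^2+2v\operatorname{tr}(N_1A)$, while $\operatorname{Re}\operatorname{tr}A(v)^2\lesssim\Lambda(v)^2$ by (6). Thus, $\rho_P=1/2$ and
$$\log\operatorname{tr}P_T\asymp T^{(2H+2)/3}.$$
In both models, no damping produces an infinite-horizon reachability Gramian for $H>1/2$.

### 6.2 Growth without unstable eigenvalues

**Example 6.1.** Let $A=0$ and consider the classical nilpotent pencil
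$$A(v)=v_1N_1+v_2N_2=\begin{bmatrix}0&v_1&0\\v_2&0&v_1\\0&-v_2&0\end{bmatrix}.$$
A rotation of the $(e_1,e_3)$-plane turns $A(v)$ into $|v|N_1$, and the $N_i$ into bounded combinations of $N_1$ and $N_2$. Conjugation by $\operatorname{diag}(1,s,s^2)$ maps $(N_1,N_2)$ to $(N_1/s,sN_2)$. The choice $s=\langle v\rangle^{H/(1+H)}$ gives $\Lambda(v)\lesssim\langle v\rangle^{1/(1+H)}$.

Conversely, let $v=(R,0)$. Nilpotency forces $\omega=O(\lambda)$ in (5), so that $R^2=|\operatorname{tr}(A(v)^2N_2^2)|\lesssim\lambda^{2+2H}$. Hence, $\rho=1/(1+H)$ and
$$\log\mathbb E\|\Phi(t)\|^p\asymp t^{4H/(2H+1)},$$
although every $A(v)$ is nilpotent.

We conclude by showing that the success of damping can depend on $H$.

**Theorem 6.2.** *For every rational $H_0\in(1/2,1)$, there are real matrices $A$ and $N_1$ with the following properties. The eigenvalues of $A+vN_1$ have uniformly bounded real parts for $v\in\mathbb R$, and*
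$$\rho=\tfrac25\max\{H_0-H,0\}\qquad\text{for all }H\in(1/2,1).$$
*In particular, for $B=C=I$, sufficient damping produces infinite-horizon Gramians if $H=1/2$ (Stratonovich) or $H\in[H_0,1)$. No damping does so if $1/2<H<H_0$.*

*Proof.* It suffices to construct complex matrices. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$ preserves the real parts of the eigenvalues. It also preserves $\|\Phi(t)\|$, and hence $\rho$ by Theorem 4.6.

Write $\delta=H_0-1/2=d/m$ with positive integers $d,m$ and $d$ even. Divide the basis of $\mathbb C^{3m}$ into $m$ consecutive triples. Let $\Pi_k$ be the projection onto the $k$th triple and $\Omega=\sum_kk\Pi_k$. Write the cyclic shift $e_j\mapsto e_{j+1}$ as $J+E$, where $J$ has the $2m$ entries inside the triples and $E$ has the $m$ entries between them. Split $J=J_0+J_1$ such that $J_1$ has $m+d$ of these entries. We define
$$A=J_0+E,\qquad N_1=\imath\Omega+J_1.$$

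Let $|v|\to\infty$, $1\le\lambda\le|v|^{\delta/2}$ and $b=|v|^\delta\lambda^{-2}\ge1$. Diagonal similarities can change the weights of a cyclic shift arbitrarily, as long as their product is preserved. Since $v^{m+d}=\lambda^{2m}(vb)^m$, the pair $(A(v),N_1)$ is similar to
$$\big(\imath v\Omega+\lambda J+vbE,\ \ \imath\Omega+(\lambda/v)J_1\big).$$
Let $G$ have the same pattern as $E$ and satisfy $\imath[\Omega,G]=-E$. Then $G^2=GE=EG=GJG=0$. The map $Y\mapsto(I-bG)Y(I+bG)$ therefore transforms the pair into
$$\big(\imath v\Omega+\lambda J+\lambda b[J,G],\ \ \imath\Omega-bE+o(1)\big).$$
The matrix $[J,G]$ only connects different triples, so there is $G'$ with $\imath[\Omega,G']=-[J,G]$. We conjugate in the same way by $I+(\lambda b/v)G'$. As $\lambda b^2\le|v|^{2\delta}=o(|v|)$, we arrive at
$$\big(\imath v\Omega+\lambda(J+o(1)),\ \ -bE+O(1)\big).\tag{17}$$

Taking $\lambda=1$ proves the claim about the eigenvalues. From now on, let $\lambda=|v|^{\rho_0}$ with $\rho_0=\frac25\max\{\delta-\sigma,0\}$. Then $b\le\lambda^{1/2}|v|^\sigma$. The entries of $E$ join frequencies that differ by at least $|v|$. So (17) gives $\Lambda(v)\lesssim\lambda$, and hence $\rho\le\rho_0$.

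Suppose that $\rho<\rho_0$. Then $b=\lambda^{1/2}|v|^\sigma$ and $\Lambda(v)=o(\lambda)$. Put $R_k=((\lambda+\imath kv)I-A(v))^{-1}$. In the coordinates of (17), we have $\lambda R_k\to(I-J)^{-1}\Pi_k$ and $N_1/b\to-E$. Following $e_1$ around the cycle shows that
$$(\lambda/b)^m\operatorname{tr}(N_1R_m\cdots N_1R_1)\longrightarrow(-1)^m.$$
Now use coordinates satisfying (5) at level $2\Lambda(v)$. There, $\omega=O(|v|)$, so that $\|N_1\|\lesssim\Lambda(v)^{1/2}|v|^\sigma=o(b)$. Moreover, $\|R_k\|\le2/\lambda$ for large $|v|$. Hence, the same expression tends to zero. This contradiction gives $\rho=\rho_0$.

The statements on the Gramians follow from Theorem 5.1 for $H>1/2$, and from the linear equation for the second moments [15, Section 4.2.2] for $H=1/2$. $\square$
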